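\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}

\title{Unions of Learnable Families in the Arithmetic Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Inductive Inference, Non-Union Theorem, Arithmetic Hierarchy}
\subjclass[2020]{Primary 03D80, 68Q32}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{example}[Theorem]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\content}{\operatorname{content}}

\begin{document}

\begin{abstract}
The union of two learnable families of c.e.\ sets need not be learnable. Given a uniformly c.e.\ sequence of families, we ask for which sets of indices the corresponding union is learnable. For behaviorally correct learning we give a complete answer: a collection of sets arises in this way if and only if it is generated by uniformly $\Pi^0_4$ sets and is closed under majority. We also determine the majority-closed collections that arise for finite learning, learning in the limit and anomalous learning in the limit. For families presented at higher arithmetic levels, we determine all the collections that arise under each criterion. Beros's four completeness theorems follow as special cases. Although behaviorally correct and anomalous learnability are both $\Sigma^0_5$-complete, the first reduces to the second by a map respecting arbitrary unions, and the second does not so reduce to the first.
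\end{abstract}

\maketitle

In Gold's model of learning \cite{gold}, a machine reads an enumeration of a computably enumerable (c.e.) set and tries to produce an index for it. A family is learnable if one machine succeeds on all its members. Success may mean that the first hypothesis is correct (TxtFin), that the hypotheses converge to a correct index (TxtEx), that almost all of them are correct (TxtBC), or that they converge to an index for a finite variant of the set (TxtEx$^*$).

One of the first discoveries of the subject was that learners cannot always be combined. Gold's example of the finite sets and $\N$ shows this, as do the non-union theorems of B\=arzdi\c{n}\v{s} \cite{barzdin} and Blum and Blum \cite{bb}. Some combinations are nevertheless forced. If three families are pairwise jointly TxtBC-learnable, then a majority vote learns all three. Aps\={\i}tis, Freivalds, Simanovskis and Smotrovs \cite{afss} showed, for several forms of learning in the limit, that voting laws of this kind determine which unions of \emph{finitely many arbitrary} classes can be learnable.

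A second constraint on learnability is definability. Beros \cite{beros} proved that learnability of a uniformly c.e.\ (u.c.e.) family is $\Sigma^0_3$-complete for TxtFin, $\Sigma^0_4$-complete for TxtEx, and $\Sigma^0_5$-complete for TxtBC and TxtEx$^*$. Later work treats vacillatory learning \cite{beros2} and teaching \cite{bgz}. These theorems concern one family at a time, and they assign the same complexity to quite different criteria.

We ask whether voting and definability are the only constraints. Given a u.c.e.\ sequence of families $\cF_0,\cF_1,\ldots$, its \emph{pattern} is the collection of all $S\subseteq\N$ for which $\bigcup_{i\in S}\cF_i$ is learnable. No effectiveness is required of $S$. Our main result, Theorem \ref{bcMain}, is the following.

\begin{quote}
\emph{A collection $\cP$ is a TxtBC-pattern if and only if it consists of the subsets of the terms of a uniformly $\Pi^0_4$ sequence of sets, and the majority of any three members of $\cP$ belongs to $\cP$.}
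\end{quote}

Under the other three criteria the majority law holds for c.e.\ sets $S$, but can fail for general ones. For each of them we characterize the patterns that obey it. For TxtFin and TxtEx$^*$ they are the majority-closed collections with $\Pi^0_2$ and $\Pi^0_4$ generators, respectively. For TxtEx, $\Pi^0_3$ generators do not suffice, and we identify the one further condition needed. Beros also asked about classes other than the u.c.e.\ families. For families with $\Sigma^0_r$ sets of indices, $r\geq 4$, we characterize all patterns under all four criteria.

The main difficulty lies in the diagonalization. To prove hardness of an index set, it is enough to defeat each machine once, on a family that another machine learns with a little advice. To realize a pattern, we must defeat each machine on infinitely many prescribed unions, while a finite amount of advice suffices to learn all of them together. We achieve this by sharing each diagonalization among several families, so that the machine's own behavior decides which of them it loses.

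\section{Preliminaries}

We follow Soare \cite{soare} for computability theory. A \emph{language} is a nonempty c.e.\ set, and a \emph{text} for $L$ is a function from $\N$ onto $L$. \emph{Strings} are nonempty finite sequences of numbers, computably ordered in type $\omega$. A string is \emph{over} $L$ if its content, the set of its entries, is a subset of $L$. We write $(x)_0=i$ when $x=\langle i,w\rangle$, and $A=^*B$ when $A\triangle B$ is finite.

A \emph{machine} is a partial computable function from strings to $\N\cup\{?\}$, and $M_0,M_1,\ldots$ is an effective list of the machines. We take $W_{M(\sigma)}$ to be empty if $M(\sigma)$ is undefined or is $?$. A \emph{learner} is a total machine; as usual, requiring totality does not affect learnability. To \emph{output} a set is to output an index computed from the given description of it.

\begin{Definition}[\cite{gold,cl,ow}]
A learner $M$ learns $L$ under one of the following criteria if, on the initial segments of every text for $L$, the stated condition holds.
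\begin{enumerate}
\item TxtFin: some output is not $?$, and the first such is an index for $L$.
\item TxtEx: the outputs converge to an index for $L$.
\item TxtBC: all but finitely many outputs are indices for $L$.
\item TxtEx$^*$: the outputs converge to some $e$ with $W_e=^*L$.
\end{enumerate}
A family is \emph{learnable} if one learner learns all its members.
\end{Definition}

A string $\sigma$ over $L$ is \emph{stabilizing} for $M$ on $L$ if $M(\sigma)$ is defined and there is no $\tau$ over $L$ for which $M(\sigma\tau)$ is defined and different from $M(\sigma)$. Such a $\sigma$ is also stabilizing on every $L'$ with $\content(\sigma)\subseteq L'\subseteq L$.

\begin{Lemma}[Blum and Blum \cite{bb}]\label{locking}
If $M$ TxtEx-learns or TxtEx$^*$-learns $L$, then $M$ has a stabilizing string on $L$. For every such string $\sigma$, the hypothesis $M(\sigma)$ is correct for $L$ in the sense of the criterion.
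\end{Lemma}

Whether $\sigma$ is stabilizing can be decided in the limit, either from an index for $L$ or from a text for $L$. If a property of numbers is decidable in the limit from the text, then a learner can converge to the least number with that property, provided there is one.

We keep constructions apart with \emph{labels}. Let $\ell\cdot L=\{\langle\ell,u\rangle:u\in L\}$ and $\ell\cdot\cF=\{\ell\cdot L:L\in\cF\}$. The machine $M^\ell$ attaches the label $\ell$ to its data, runs $M$, and replaces a hypothesis $e$ by an index for $\{u:\langle\ell,u\rangle\in W_e\}$. If $M$ learns $\ell\cdot L$, then $M^\ell$ learns $L$. Conversely, a computable sequence of learners $N_\ell$ can be \emph{glued} into one learner, which reads $\ell$ from the first datum and learns $\ell\cdot L$ whenever $N_\ell$ learns $L$. We often describe a learner by its action on each label. Some constructions use extra symbols, called \emph{tags}; we then identify the disjoint union of $\N$ and the tags computably with $\N$.

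\begin{Definition}
A sequence $(\cF_i)_{i\in\N}$ of families is \emph{$\Sigma^0_r$-presented} if, for some $\Sigma^0_r$ set $E$,
$$\cF_i=\{W_e:\langle i,e\rangle\in E\text{ and }W_e\neq\emptyset\}.$$
It is \emph{u.c.e.}\ if it is $\Sigma^0_1$-presented. Put $\cF_S=\bigcup_{i\in S}\cF_i$. The \emph{pattern} of the sequence under a criterion $I$ is
$$\{S\subseteq\N:\cF_S\text{ is $I$-learnable}\}.$$
An \emph{$I$-pattern}, without qualification, is the pattern of a u.c.e.\ sequence.
\end{Definition}

\begin{Definition}
A collection $\cP$ of subsets of $\N$ is \emph{generated} by $S_0,S_1,\ldots$ if $\cP=\{S:(\exists m)(S\subseteq S_m)\}$. It is \emph{$\Pi^0_n$-generated} if the $S_m$ can be chosen uniformly $\Pi^0_n$.

It is \emph{$h$-closed} if, for all $Y_0,\ldots,Y_h\in\cP$, the set of numbers lying in at least $h$ of the $Y_a$ belongs to $\cP$. We say \emph{majority-closed} for $2$-closed.
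\end{Definition}

The next lemma is the familiar voting argument from team learning; see \cite{pitt,js,ambainis}.

\begin{Lemma}\label{vote}
The pattern of any sequence of families is $2$-closed under TxtBC, and $3$-closed under TxtFin, TxtEx and TxtEx$^*$.
\end{Lemma}

\begin{proof}
The majority of three c.e.\ sets is uniformly c.e. If two of them equal $L$, or are finite variants of $L$, then the same is true of their majority. For TxtBC, output the majority of the three current hypotheses.

In the other cases we have four learners, at least three of which succeed. For TxtFin, wait until three have made a hypothesis and output the majority of their first hypotheses. For TxtEx and TxtEx$^*$, use the three learners whose latest mind changes are earliest, breaking ties in a fixed way. This choice settles on three convergent learners, at least two of which succeed.
\end{proof}

The following induction is essentially that of \cite{afss}.

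\begin{Lemma}\label{helly}
Let $\cP$ be $h$-closed and closed under subsets, and let $S_0,\ldots,S_k\in\cP$. If any $h$ elements of $S$, not necessarily distinct, lie together in some $S_m$ with $m\leq k$, then $S\in\cP$.
\end{Lemma}

\begin{proof}
Partition $S$ into finitely many cells according to membership in $S_0,\ldots,S_k$. We show by induction that every union $U$ of cells is in $\cP$. If $U$ has at most $h$ cells, it lies in some $S_m$. Otherwise choose $h+1$ of its cells and let $Y_0,\ldots,Y_h$ result from removing them one at a time. Each $Y_a$ is in $\cP$, and each element of $U$ lies in at least $h$ of them.
\end{proof}

Our upper bounds all take the following form.

\begin{Definition}
A \emph{test} for a criterion is a relation $G(k,e)$ such that:
\begin{enumerate}
\item[(T1)] if $M_k$ learns the language $W_e$, then $G(k,e)$;
\item[(T2)] for each $k$, the family of languages $W_e$ with $G(k,e)$ is learnable.
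\end{enumerate}
\end{Definition}

\begin{Lemma}\label{upper}
If a criterion has a $\Pi^0_n$ test, then the pattern of every $\Sigma^0_n$-presented sequence is $\Pi^0_n$-generated.
\end{Lemma}

\begin{proof}
The sets
$$S_k=\{i:(\forall e)(\langle i,e\rangle\in E\wedge W_e\neq\emptyset\rightarrow G(k,e))\}$$
are uniformly $\Pi^0_n$. Each belongs to the pattern by (T2), and every member of the pattern is contained in one of them by (T1).
\end{proof}

\section{Blocks and Switches}

Fix one of the four criteria. We first isolate what must be done against a single machine.

\begin{Definition}
A \emph{block} for a machine $M$ and sets $X_1,\ldots,X_h$ is a sequence of families $(\cG_i)$, together with learners $P_1,\ldots,P_h$, such that:
\begin{enumerate}
\item[(B1)] $P_a$ learns $\cG_i$ whenever $i\notin X_a$;
\item[(B2)] if $i_a\in X_a$ for each $a$, then $M$ does not learn $\cG_{i_1}\cup\cdots\cup\cG_{i_h}$;
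\item[(B3)] $\cG_\N$ is learnable.
\end{enumerate}
Blocks exist \emph{uniformly} if indices for a presentation of $(\cG_i)$ and for $P_1,\ldots,P_h$ can be computed from indices for $M$ and $X_1,\ldots,X_h$. No uniformity is required in (B3).
\end{Definition}

\begin{Lemma}\label{assembly}
Suppose $\Sigma^0_r$-presented blocks exist uniformly for all machines and all $\Sigma^0_n$ sets $X_1,\ldots,X_h$. Then every $h$-closed $\Pi^0_n$-generated collection is the pattern of a $\Sigma^0_r$-presented sequence.
\end{Lemma}

\begin{proof}
Let $(S_m)$ generate $\cP$. Use labels $\ell=\langle k,c\rangle$, where $c:\{0,\ldots,k\}\to\{1,\ldots,h\}$. For each label take a block $(\cG^\ell_i)$ for $M_k^\ell$ and the $\Sigma^0_n$ sets
$$X^\ell_a=\N\setminus\bigcup\{S_m:m\leq k,\ c(m)=a\}.$$
Put $\cF_i=\bigcup_\ell\ell\cdot\cG_i^\ell$.

Fix $m$. On a label with $k\geq m$, the set $S_m$ is disjoint from $X^\ell_{c(m)}$, so $P_{c(m)}$ learns $\cG^\ell_{S_m}$. On each of the finitely many remaining labels, use the learner given by (B3). Gluing shows that $\cF_{S_m}$ is learnable.

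Conversely, suppose $M_k$ learns $\cF_S$, and let $i_1,\ldots,i_h\in S$. If no $S_m$ with $m\leq k$ contains all of them, choose $c$ so that $i_{c(m)}\notin S_m$ for each $m\leq k$. Then $i_a\in X_a^{\langle k,c\rangle}$ for every $a$, contradicting (B2). Lemma \ref{helly} now gives $S\in\cP$.
\end{proof}

For TxtFin and TxtBC, we build blocks from single diagonalizations that can be turned off.

\begin{Definition}
Let $n\geq2$. A \emph{switch} for a machine $M$ and a $\Sigma^0_{n-1}$ sentence $\theta$ consists of u.c.e.\ families $\cA_1,\cA_2$, learners $P_1,P_2$, and a $\Sigma^0_{n-1}$ sentence $\psi$. Its \emph{state} is $0$ if $\theta$ holds, $1$ if $\neg\theta\wedge\neg\psi$ holds, and $2$ if $\neg\theta\wedge\psi$ holds. For $a=1,2$ we require that:
\begin{enumerate}
\item[(S1)] $P_a$ learns $\cA_{3-a}$;
\item[(S2)] if the state is not $a$, then $P_a$ also learns $\cA_a$;
\item[(S3)] if the state is $a$, then $M$ does not learn $\cA_a$.
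\end{enumerate}
\end{Definition}

Each switch is learned in full by $P_1$ or by $P_2$, but the right choice depends on its state. The next lemma arranges that one choice is right for almost all of infinitely many switches. Its dichotomy is modelled on the proof that the complete c.e.\ many-one degree is not the join of two smaller degrees; see Lachlan \cite{lachlan}.

\begin{Lemma}\label{switches}
If switches exist uniformly for all machines and $\Sigma^0_{n-1}$ sentences, then u.c.e.\ blocks exist uniformly for all machines and $\Sigma^0_n$ sets $X_1,X_2$.
\end{Lemma}

\begin{proof}
Let $Z=\emptyset^{(n-2)}$, and find $Z$-c.e.\ sets $C_a$ with $X_a=\{(x)_0:x\notin C_a\}$. We use labels $\ell=\langle x,y,s\rangle$ and define a $Z$-c.e.\ set $R$ of labels. By the recursion theorem with parameters, relative to $Z$, we may use an index for $R$ in its definition.

For each $\ell$ take a switch $(\cA_1^\ell,\cA_2^\ell,P_1^\ell,P_2^\ell,\psi_\ell)$ for $M^\ell$ and the sentence ``$\ell\in R$''. Put $\ell\cdot\cA_1^\ell$ into $\cG_{(x)_0}$, and put $\ell\cdot\cA_2^\ell$ into $\cG_{(y)_0}$. This defines a u.c.e.\ sequence. Obtain $P_a$ by gluing the $P_a^\ell$. The set $\Psi=\{\ell:\psi_\ell\}$ is $Z$-c.e.

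\medskip
\textbf{Rounds:} Round $0$ begins at stage $s_0=0$. If round $y$ begins at $s_y$, it ends at the first stage $t>s_y$ at which some $x\leq t$ satisfies
$$x\notin C_{1,t}\quad\text{and}\quad\langle x,y,s_y\rangle\in\Psi_t.$$
Here the subscripts refer to $Z$-computable enumerations. We let $x_y$ be the least such $x$ and set $s_{y+1}=t$. If there is no such stage, round $y$ is \emph{endless} and no later round begins.

Enumerate $\langle x,y,s\rangle$ into $R$ in each of the following cases.
\begin{enumerate}
\item Round $y$ does not begin at stage $s$. This is decidable from $Z$.
\item Round $y$ begins at $s$, and $x$ is seen to be in $C_1$ before the round ends.
\item Round $y$ begins at $s$ and ends, and either $x\neq x_y$ or $y\in C_2$.
\end{enumerate}

\medskip
\textbf{Verification:} The labels outside $R$ are of exactly two kinds. The first are the labels $\langle x_y,y,s_y\rangle$ for which round $y$ ends and $y\notin C_2$. These are in state $2$. The second are the labels $\langle x,y,s_y\rangle$ for which round $y$ is endless and $x\notin C_1$. These are in state $1$, since membership in $\Psi$ would end the round.

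By (S1) and (S2), $P_a$ can fail only on a family $\ell\cdot\cA_a^\ell$ whose switch is in state $a$. By the description just given, that family was put into some $\cG_i$ with $i\in X_a$. This proves (B1).

\textit{Case 1:} Every round ends. No switch is in state $1$, so $P_1$ learns $\cG_\N$. Every $j\in X_2$ is $(y)_0$ for some $y\notin C_2$, and the switch at $\langle x_y,y,s_y\rangle$ shows that $M$ fails on $\cG_j$.

\textit{Case 2:} Round $y$ is endless. Only finitely many switches are in state $2$. Using $P_1$ on their labels and $P_2$ elsewhere, we learn $\cG_\N$. Every $i\in X_1$ is $(x)_0$ for some $x\notin C_1$, and the switch at $\langle x,y,s_y\rangle$ shows that $M$ fails on $\cG_i$.

In both cases (B2) and (B3) hold.
\end{proof}

\section{TxtFin-Learning}

Call $\sigma$ an \emph{opening} for $M$ if $M(\sigma)\in\N$ and $M$ outputs $?$ on every proper initial segment of $\sigma$. The upper bound is the one used in \cite{beros}.

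\begin{Lemma}\label{finTest}
TxtFin has a $\Pi^0_2$ test.
\end{Lemma}

\begin{proof}
Let $G(k,e)$ say that $M_k$ has an opening over $W_e$, and that $W_{M_k(\sigma)}=W_e$ for every opening $\sigma$ over $W_e$. This is $\Pi^0_2$ and satisfies (T1). For (T2), search for an opening $\sigma$ over the data seen so far and output $M_k(\sigma)$ when one is found.
\end{proof}

\begin{Lemma}\label{finSwitch}
For TxtFin, switches exist uniformly for all machines $M$ and $\Sigma^0_1$ sentences $\theta$.
\end{Lemma}

\begin{proof}
Begin with $A=\{0\}$ and $B=\{0,2\}$. If $M$ has an opening $\sigma$ consisting of zeros, enumerate $1$ into $A$. If $\theta$ holds, enlarge both sets to $\{0,1,2\}$. Let $\psi$ say that this opening exists and $1\in W_{M(\sigma)}$. Put $\cA_1=\{A\}$. Let $\cA_2$ be $\{B\}$ if $\psi$ holds, and empty otherwise.

The learner $P_2$ outputs $A$ at once. The learner $P_1$ waits for the first nonzero datum, and outputs $A$ if it is $1$ and $B$ otherwise. Thus $P_2$ always learns $A$ and $P_1$ always learns $B$.

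In state $0$ we have $A=B$. In state $1$ the family $\cA_2$ is empty, and $M$ fails on $A$: either it never makes a hypothesis on the text for $A=\{0\}$, or its hypothesis at $\sigma$ omits $1\in A$. In state $2$, $P_1$ learns $A=\{0,1\}$, while $M$ fails on $B$ because $1\in W_{M(\sigma)}\setminus B$.
\end{proof}

\begin{Theorem}\label{finMain}
A majority-closed collection is a TxtFin-pattern if and only if it is $\Pi^0_2$-generated.
\end{Theorem}

\begin{proof}
Necessity follows from Lemmas \ref{upper} and \ref{finTest}, and sufficiency from Lemmas \ref{finSwitch}, \ref{switches} and \ref{assembly}.
\end{proof}

\section{TxtEx-Learning}

A TxtEx-learner can fail by diverging or by converging to a wrong index. Learners that fail only in the first way can be combined, as in the union theorem for reliable learners \cite{minicozzi,bb}. This imposes an additional law on patterns.

\begin{Definition}
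A collection $\cP$ is \emph{guarded} if there are uniformly $\Pi^0_3$ generators $S_m$ for $\cP$ and uniformly $\Pi^0_2$ sets $T_m\supseteq S_m$ such that, for all $m$ and $m'$,
$$(S_m\cup S_{m'})\cap T_m\cap T_{m'}\in\cP.$$
\end{Definition}

Every $\Pi^0_3$-generated collection closed under finite unions is guarded, with $T_m=\N$. In general the condition is a real restriction.

\begin{example}
Let $C$ be $\Pi^0_3$ but not $\Pi^0_2$, and let $\cP$ be generated by $\N\oplus C$ and $C\oplus\N$. Of any three members, two lie in the same generator, so $\cP$ is majority-closed. Both maximal members must occur in every generating sequence. If $T$ and $T'$ were their respective guards, then $T\cap T'$ would lie in one of them, say $\N\oplus C$. The right half of $T$ would then be $C$, which is impossible. So $\cP$ is not guarded.
\end{example}

\begin{Lemma}\label{exTest}
TxtEx has a $\Delta^0_3$ test, and every TxtEx-pattern is guarded.
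\end{Lemma}

\begin{proof}
Say that $M_k$ is \emph{safe} on $L$ if its least stabilizing string $\sigma$ on $L$, when there is one, satisfies $W_{M_k(\sigma)}=L$. This is $\Pi^0_2$ in $k$ and an index for $L$. Let $G(k,e)$ say that $M_k$ is safe on $W_e$ and has a stabilizing string on it. The second condition is $\Sigma^0_2$. Lemma \ref{locking} gives (T1). For (T2), converge to the hypothesis of $M_k$ at its least stabilizing string, as in \cite{fulk}.

Given a u.c.e.\ sequence, define $S_k$ as in Lemma \ref{upper}. Let $T_k$ be the set of $i$ such that $M_k$ is safe on every member of $\cF_i$. The $T_k$ are uniformly $\Pi^0_2$, and $S_k\subseteq T_k$. To learn the union indexed by $(S_k\cup S_{k'})\cap T_k\cap T_{k'}$, converge to the least pair $(a,\sigma)$ such that $a\in\{k,k'\}$ and $\sigma$ is the least stabilizing string for $M_a$ on the target. Output $M_a(\sigma)$.
\end{proof}

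\begin{Lemma}\label{exBlock}
For TxtEx, u.c.e.\ blocks exist uniformly for all machines $M$, $\Sigma^0_3$ sets $X_1$ and $\Sigma^0_2$ sets $X_2$.
\end{Lemma}

\begin{proof}
Find uniformly c.e.\ nonempty initial segments $A_x$ of $\N$ such that $X_1=\{(x)_0:A_x=\N\}$. For all $x$ and $j$, put $\langle x,j\rangle\cdot A_x$ into $\cG_{(x)_0}$.

Call $(x,b)$ a \emph{trap} for $j$ if $b+1\in A_x$ and $M^{\langle x,j\rangle}$ has a stabilizing string on $A_x$ with content in $[0,b]$. This is a $\Sigma^0_2$ condition. Using $\emptyset'$, search for a trap $f(0)$ for $0$, then for a trap $f(1)$ for $1$, and so on. The resulting function $f$ is either total or has finite domain.

The condition ``$j\in X_2$ and $f(j)=(x,b)$'' has the form $(\exists s)Q(j,x,b,s)$ with $Q$ a $\Pi^0_1$ relation. For every $(j,x,b,s)$, put copies of $[0,b]$ and $[0,b+1]$, with label $\langle x,j\rangle$, into $\cG_j$. If $Q(j,x,b,s)$ is refuted, add a tag to both copies. The sequence is u.c.e., and untagged copies remain exactly when $j\in X_2$ and $f(j)=(x,b)$.

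On the label $\langle x,j\rangle$, let $P_1$ output the content of its input. Let $P_2$ do the same if the tag has appeared, and output $A_x$ otherwise. Then $P_1$ fails only on infinite sets $A_x$, and $P_2$ fails only on untagged copies. This gives (B1).

Suppose $f$ is total and $j\in X_2$. The two untagged sets given by $f(j)=(x,b)$ have a common stabilizing string for $M^{\langle x,j\rangle}$, so $M$ fails on $\cG_j$. If $f$ is not total, some $j$ has no trap. Then $M^{\langle x,j\rangle}$ has no stabilizing string on $A_x$ whenever $A_x=\N$, so $M$ fails on $\cG_i$ for every $i\in X_1$. This gives (B2).

In either case $f$ has a total $\emptyset'$-computable extension $g$. Modify $P_2$ so that it also outputs the content of its input when the current approximation to $g(j)$ is $(x,b)$ and that content lies in $[0,b+1]$. The modified learner learns $\cG_\N$, which gives (B3).
\end{proof}

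\begin{Theorem}\label{exMain}
A majority-closed collection is a TxtEx-pattern if and only if it is guarded.
\end{Theorem}

\begin{proof}
Necessity is Lemma \ref{exTest}. Given $(S_m)$ and $(T_m)$, repeat the construction of Lemma \ref{assembly} with $h=2$, using Lemma \ref{exBlock} for the sets
$$X_1^{\langle k,c\rangle}=\N\setminus\bigcup_{c(m)=1}S_m,\qquad X_2^{\langle k,c\rangle}=\N\setminus\bigcup_{c(m)=2}T_m.$$
For $m\leq k$, the set $S_m$ is still disjoint from $X^{\langle k,c\rangle}_{c(m)}$. Hence each $\cF_{S_m}$ is learnable.

Suppose $M_k$ learns $\cF_S$ and $i,j\in S$. For $m\leq k$, let $c(m)=2$ if $i\in S_m$, and $c(m)=1$ otherwise. Then $i\in X_1^{\langle k,c\rangle}$, so $j\notin X_2^{\langle k,c\rangle}$ by (B2). Thus $i\in S_m$ and $j\in T_m$ for some $m\leq k$. By symmetry, $j\in S_{m'}$ and $i\in T_{m'}$ for some $m'\leq k$. Both $i$ and $j$ therefore lie in $(S_m\cup S_{m'})\cap T_m\cap T_{m'}$. There are finitely many such sets with $m,m'\leq k$, and all belong to $\cP$. Lemma \ref{helly} gives $S\in\cP$.
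\end{proof}

\section{TxtBC-Learning}

The upper bound in \cite{beros} rests on a theorem about u.c.e.\ families. Since $\cF_S$ need not be u.c.e., we use instead a version of the known construction that makes a TxtBC-learner independent of the order of its data \cite{ccjs}.

\begin{Lemma}\label{bcTest}
TxtBC has a $\Pi^0_4$ test.
\end{Lemma}

\begin{proof}
Write $M=M_k$ and $L=W_e$. Call a string $\sigma$ over $L$ \emph{locking} if $W_{M(\sigma\tau)}=L$ for all $\tau$ over $L$. This is $\Pi^0_2$. Let $G(k,e)$ say that every string over $L$ extends to a locking string, a $\Pi^0_4$ condition. If some string has no locking extension, we can extend it to a text for $L$ on which $M$ errs infinitely often. So (T1) holds.

For (T2), given an input of length $t$, let $D$ be the finite set of strings of length at most $t$ over its content. For $\sigma\in D$ put
$$I_\sigma=\bigcap_{\tau\in D}W_{M(\sigma\tau)},\qquad U_\sigma=\bigcup_{\tau\in D}W_{M(\sigma\tau)},$$
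and output
$$\bigcup_{\sigma\in D}\Big(I_\sigma\cap\bigcap_{\rho\in D,\ \rho<\sigma}U_\rho\Big).$$
Suppose $G(k,e)$ holds, and fix a locking string $\sigma_0$. Far enough along any text for $L$, we have $\sigma_0\in D$ and $I_{\sigma_0}=U_{\sigma_0}=L$. Also $I_\rho\subseteq L\subseteq U_\rho$ for each of the finitely many $\rho<\sigma_0$ over $L$. The term indexed by $\sigma_0$ then equals $L$, and every other term is contained in $L$.
\end{proof}

For the lower bound we adapt Beros's diagonalization \cite{beros}, which waits for a hypothesis to contain a number outside the data and then withholds that number. A switch needs two fixed learners, each of which succeeds on its own side in every state and on both sides in state $0$. To obtain them we place the withheld numbers on movable markers.

\begin{Lemma}\label{bcSwitch}
For TxtBC, switches exist uniformly for all machines $M$ and $\Sigma^0_3$ sentences $\theta$.
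\end{Lemma}

\begin{proof}
The sentence $\theta$ says that some member of a uniformly c.e.\ sequence of sets is infinite. We can therefore find a total computable $\kappa$ such that $\theta$ holds if and only if $d=\liminf_s\kappa(s)$ is finite.

We enumerate a set $V$. At each moment $V$ is finite, and $v_0<v_1<\cdots$ lists its complement. We also maintain a number $q$ and strings $\sigma_0\prec\cdots\prec\sigma_q$ over $V$, and we write $B=\N\setminus\{v_0,\ldots,v_{q-1}\}$.

\medskip
\textbf{Stage 0:} Let $V=\{0\}$, $q=0$ and $\sigma_0=(0)$.

\textbf{Stage $s>0$:} Perform the following two steps.
\begin{enumerate}
\item Enumerate $v_{\kappa(s)}$ into $V$. Replace $q$ by $\min(q,\kappa(s))$, discarding the strings of larger index.
\item Search the first $s$ strings for a proper extension $\sigma$ of $\sigma_q$ that is over $B$ and contains every element of $B$ less than $q$, together with a number
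$$z\in (W_{M(\sigma)}\cap B)\setminus(V\cup\content(\sigma))$$
whose membership in $W_{M(\sigma)}$ is seen within $s$ steps. If there is such a pair, take the least. Enumerate into $V$ the content of $\sigma$ and all elements of $B$ below $z$, so that now $v_q=z$. Set $\sigma_{q+1}=\sigma$ and increase $q$ by one.
\end{enumerate}

\medskip
Throughout, $v_j\in W_{M(\sigma_{j+1})}$ for $j<q$. Let $B_s$ and $z_s$ be the values of $B$ and $v_q$ at the end of stage $s$. Let $\psi$ be the $\Sigma^0_2$ sentence saying that $q$ changes only finitely often, where changes in either step count.

Put $\cA_1=\{V\}$. For each $s$, put a copy of $B_s$ into $\cA_2$, and add a tag $t_s$ to that copy if $q$ changes after stage $s$. If $\psi$ fails, every member of $\cA_2$ is tagged. If $\psi$ holds, then $B$ has a final value $B_\infty\supseteq V$, which is the only untagged member.

Both learners output $B_s\cup\{t_s\}$ once they see $t_s$, so both learn all tagged sets. On an untagged input of length $t$ and content $F$, the learner $P_2$ outputs $V\cup F$. The learner $P_1$ outputs $V\cup B_t$ if $z_t\in F$, and $V$ otherwise.

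\medskip
\textbf{Verification:} The marker $v_j$ moves only when $\kappa(s)\leq j$, or when step (2) acts with $q\leq j$. Suppose $j<d$. After the last stage with $\kappa(s)\leq j$, the number $q$ does not decrease while it is at most $j$, and it never returns to $[0,j]$ after leaving. So $v_j$ settles. If $d$ is finite, $v_d$ moves infinitely often. Thus the complement of $V$ consists of the final values of the $v_j$ with $j<d$, and $V$ is cofinite exactly when $\theta$ holds.

The learner $P_2$ always learns $V$. In state $0$ it also learns $B_\infty$, if that set exists, because $B_\infty\setminus V$ is finite. In state $1$ there is no untagged member of $\cA_2$. This proves (S1) and (S2) for $P_2$.

For $P_1$ it suffices to show that, in states $0$ and $2$, it learns $V$ and also $B_\infty$ when that exists.

\textit{Case 1:} $q$ settles at a value less than $d$. Then $z_t$ settles at an element of $B_\infty\setminus V$, and $P_1$ learns both sets. This case covers state $2$, where $d=\infty$.

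\textit{Case 2:} Otherwise. Then $d$ is finite and, by the first paragraph of the verification, eventually $q\geq d$. For large $t$, the set $B_t$ omits the entire complement of $V$, so both possible outputs of $P_1$ equal $V$. If $B_\infty$ exists, it too equals $V$.

It remains to prove (S3). In state $1$, we have $d=\infty$ and $q$ changes infinitely often, so $q$ tends to infinity. Each $\sigma_j$ settles. The final $\sigma_{j+1}$ is over $V$ and contains every element of $V$ less than $j$, so these strings form a text for $V$. Since $v_j\in W_{M(\sigma_{j+1})}\setminus V$ for every $j$, the machine $M$ fails on this text.

In state $2$, extend the final $\sigma_q$ to a text for $B_\infty$. Step (2) eventually stops acting, so every sufficiently long initial segment $\sigma$ satisfies
$$W_{M(\sigma)}\cap B_\infty\subseteq V\cup\content(\sigma).$$
As $B_\infty\setminus V$ is infinite, none of these hypotheses is correct.
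\end{proof}

\begin{Theorem}\label{bcMain}
A collection of subsets of $\N$ is a TxtBC-pattern if and only if it is majority-closed and $\Pi^0_4$-generated.
\end{Theorem}

\begin{proof}
Necessity follows from Lemmas \ref{vote}, \ref{upper} and \ref{bcTest}. Sufficiency follows from Lemmas \ref{bcSwitch}, \ref{switches} and \ref{assembly}, with $n=4$ and $h=2$.
\end{proof}

\begin{example}
Let $\mathcal C$ be a nonempty, uniformly $\Delta^0_4$ class of sets closed under majority. The sets $\{2x+A(x):x\in\N\}$, for $A\in\mathcal C$, generate a majority-closed collection. Hence there is a u.c.e.\ sequence such that, for every $A\subseteq\N$, the family $\bigcup_x\cF_{2x+A(x)}$ is TxtBC-learnable exactly when $A\in\mathcal C$. For instance, $\mathcal C$ may be the c.e.\ sets or the sets decidable in polynomial time.
\end{example}

\section{TxtEx$^*$-Learning}

\begin{Lemma}\label{starTest}
TxtEx$^*$ has a $\Sigma^0_3$ test.
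\end{Lemma}

\begin{proof}
Let $G(k,e)$ say that $M_k$ has a stabilizing string on $W_e$, and that the least one, $\sigma$, satisfies $W_{M_k(\sigma)}=^*W_e$. This is $\Sigma^0_3$. Conditions (T1) and (T2) follow as in Lemma \ref{exTest}.
\end{proof}

Here we construct blocks directly. Each diagonalization is shared with a third family, which $M$ will lose unless it has a stabilizing string.

\begin{Lemma}\label{starBlock}
For TxtEx$^*$, u.c.e.\ blocks exist uniformly for all machines $M$ and $\Sigma^0_4$ sets $X_1,X_2$.
\end{Lemma}

\begin{proof}
Find $\Sigma^0_3$ sets $C_a$ with $X_a=\{(x)_0:x\notin C_a\}$. We use labels $\ell=\langle z,s,x,y\rangle$. Call $\ell$ \emph{stable} if $M^\ell$ has a stabilizing string on $\N$. Call $z$ an \emph{anchor} if $z\notin C_1$ and every label beginning with $z$ is stable. Being an anchor is $\Pi^0_3$, so we may fix a $\emptyset''$-computable enumeration of the non-anchors.

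Call $\ell$ \emph{active} if $z$ is an anchor, $s$ is the first stage by which every $z'<z$ has been enumerated as a non-anchor, $x\notin C_1$ and $y\notin C_2$. This too is $\Pi^0_3$. There are therefore uniformly c.e.\ sets $U_\ell$ such that $U_\ell$ is coinfinite exactly when $\ell$ is active.

Since stability is $\Sigma^0_2$, we can compute a marker $b_t$ for each $\ell$ with the following properties. We have $b_0=0$ and $b_t\in\{b_{t-1},t\}$. The marker settles exactly when $\ell$ is stable, and its final value then exceeds every entry of some stabilizing string. To obtain it, try the potential witnesses to the $\Sigma^0_2$ statement in turn, and move the marker whenever the current witness is refuted or its string has an entry not below the marker.

At stage $t$, enumerate into $B_\ell$ all $u<b_t$, and all $u\in U_{\ell,t}$ with $b_t<u<t$. If $\ell$ is unstable, then $B_\ell=\N$. If the marker settles at $b$, then
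$$B_\ell=[0,b)\cup(U_\ell\setminus\{b\}).$$
Active labels are stable, so $B_\ell$ is coinfinite exactly when $\ell$ is active.

Put $\ell\cdot\N$ into both $\cG_{(z)_0}$ and $\cG_{(x)_0}$, and put $\ell\cdot B_\ell$ into $\cG_{(y)_0}$. On the label $\ell$, let $P_1$ always output $B_\ell$ and let $P_2$ always output $\N$. Both succeed on inactive labels. On an active label we have $z,x\notin C_1$ and $y\notin C_2$, so (B1) holds.

\textit{Case 1:} There is no anchor. Then no label is active, and $P_2$ learns $\cG_\N$. Every $i\in X_1$ is $(z)_0$ for some $z\notin C_1$, and some label beginning with $z$ is unstable. By Lemma \ref{locking}, $M$ fails on $\cG_i$.

\textit{Case 2:} There is a least anchor $z$. Given $i\in X_1$ and $j\in X_2$, there is an active label $\ell=\langle z,s,x,y\rangle$ with $(x)_0=i$ and $(y)_0=j$. The sets $\N$ and $B_\ell$ have a common stabilizing string for $M^\ell$ and are not finite variants. So $M$ fails on $\cG_i\cup\cG_j$.

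To learn $\cG_\N$ in this case, use $P_2$ on the labels not beginning with $z$, all of which are inactive. On the others the marker settles outside $B_\ell$. On an input of length $t$, output $\N$ if $b_t$ has appeared in the data and $B_\ell$ otherwise.

In both cases (B2) and (B3) hold.
\end{proof}

\begin{Theorem}\label{starMain}
A majority-closed collection is a TxtEx$^*$-pattern if and only if it is $\Pi^0_4$-generated.
\end{Theorem}

\begin{proof}
Use Lemmas \ref{upper} and \ref{starTest} for necessity, and Lemmas \ref{starBlock} and \ref{assembly} for sufficiency.
\end{proof}

\section{Comparing the Criteria}

We first recover the completeness theorems. Let $\cU_0,\cU_1,\ldots$ be the standard u.c.e.\ sequence of all u.c.e.\ families.

\begin{Corollary}[Beros \cite{beros}]
The set $\{e:\cU_e\text{ is learnable}\}$ is $\Sigma^0_{n+1}$-complete, where $n=2,3,4,4$ for TxtFin, TxtEx, TxtBC and TxtEx$^*$, respectively.
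\end{Corollary}

\begin{proof}
The set is the union of the $\Pi^0_n$ generators of the pattern of $(\cU_e)$, so it is $\Sigma^0_{n+1}$. Given a $\Pi^0_n$ relation $Q$, let $C=\{\langle e,y\rangle:(\exists x\leq y)Q(e,x)\}$. The sets $C\cup[0,m]$ generate a collection closed under finite unions. By Theorems \ref{finMain}, \ref{exMain}, \ref{bcMain} and \ref{starMain}, it is the pattern of a u.c.e.\ sequence $(\cF_i)$. Then $\bigcup_y\cF_{\langle e,y\rangle}$ is learnable if and only if $(\exists x)Q(e,x)$.
\end{proof}

Next we locate the limits of the majority law. It always holds for unions that remain u.c.e. The proof is close in spirit to de Jongh and Kanazawa's characterization of learnable u.c.e.\ families \cite{djk}.

\begin{Theorem}\label{pairwise}
Under each of the four criteria, a finite union of u.c.e.\ families is learnable if the union of any two of them is learnable. In particular, every pattern contains the majority of any three of its c.e.\ members.
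\end{Theorem}

\begin{proof}
For TxtBC, apply Lemmas \ref{vote} and \ref{helly}. Otherwise let $N_{ab}$ learn $\cF_a\cup\cF_b$, for $1\leq a,b\leq k$. A \emph{certificate} for $L$ is a tuple $(a,e,\sigma_1,\ldots,\sigma_k)$ such that $e$ is listed in the presentation of $\cF_a$, and each $\sigma_b$ is stabilizing for $N_{ab}$ on both $W_e$ and $L$. For TxtFin, require instead that $\sigma_b$ be an opening for $N_{ab}$ over both sets.

Every $L$ in the union has a certificate. If $L\in\cF_b$, then for any certificate the hypothesis $N_{ab}(\sigma_b)$ is correct for both $L$ and $W_e$. Hence $e$ is correct for $L$. A learner can find the least certificate in the limit, and for TxtFin it can find some certificate in finite time.

For the last assertion, apply the first to the unions indexed by the three pairwise intersections.
\end{proof}

Without effectiveness, the majority law fails for three of our criteria. This is known from team learning (see \cite{freivalds,js,ambainis}); we include a proof in the form we need.

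\begin{Lemma}\label{sharp}
Let $h=2$ for TxtBC and $h=3$ for the other criteria. There are learners $Q_1,\ldots,Q_h$ such that the languages learned by all but at most one of them form an unlearnable family.
\end{Lemma}

\begin{proof}
For TxtBC, take a learner for the finite languages and one for $\{\N\}$. A learner for $\N$ has a locking string, and it fails on the content of that string.

For the other criteria, write $W_e=A_e\oplus B_e$. On the label $e$, let $Q_1$ output $A_e$ and $Q_2$ output $B_e$. The learner $Q_3$ waits for an odd datum. It then outputs $A_e$ if the largest odd number seen is congruent to $1$ modulo $4$, and $B_e$ otherwise. Given a learner $M$, use the recursion theorem to enumerate $A=A_e$ and $B=B_e$, starting from $A=B=\{0\}$.

For TxtFin, wait for $M^e$ to make a hypothesis on a string of zeros, and then add $1$ to $A$ and $3$ to $B$. Whether or not this happens, each of $e\cdot A$ and $e\cdot B$ is learned by two of the $Q_a$, and $M$ fails on one of them.

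For TxtEx and TxtEx$^*$, start with $\sigma=(0)$. In phase $p$, add $4p+1$ to $A$ and $4p+3$ to $B$. Enumerate the even numbers into $A$ one at a time, while searching for $\tau$ over $A\cup B$ with $M^e(\sigma\tau)\neq M^e(\sigma)$. If one is found, enlarge both sets to their current union, replace $\sigma$ by an extension of $\sigma\tau$ with that content, and begin the next phase.

If every phase ends, then $Q_1$ and $Q_2$ learn $e\cdot A=e\cdot B$, and $M$ diverges on a text for it. Otherwise $A$ is infinite, $B$ is finite, and $\sigma$ is stabilizing on both, so $M$ fails on one of the labelled sets. In that case $Q_1,Q_3$ learn $e\cdot A$ and $Q_2,Q_3$ learn $e\cdot B$.
\end{proof}

We can now separate the two $\Sigma^0_5$-complete problems.

\begin{Corollary}\label{translate}
There is a computable $f$ such that, for every $S\subseteq\N$,
$$\bigcup_{e\in S}\cU_e\text{ is TxtBC-learnable}\iff\bigcup_{e\in S}\cU_{f(e)}\text{ is TxtEx$^*$-learnable}.$$
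No function, computable or not, has this property with the two criteria interchanged.
\end{Corollary}

\begin{proof}
By Theorems \ref{bcMain} and \ref{starMain}, the TxtBC-pattern of $(\cU_e)$ is a TxtEx$^*$-pattern. The $s$-$m$-$n$ theorem gives $f$.

Every family consisting of one language occurs among the $\cU_e$. By Lemma \ref{sharp}, the TxtEx$^*$-pattern of $(\cU_e)$ is therefore not majority-closed. By Lemma \ref{vote}, it is not the pattern of any sequence under TxtBC.
\end{proof}

Finally, once presentations are complex enough to decide the tests, voting and definability account for all patterns under every criterion.

\begin{Theorem}\label{general}
Let $h$ be as in Lemma \ref{sharp}. Let $r\geq3$ for TxtFin and TxtEx, and $r\geq4$ for TxtBC and TxtEx$^*$. The patterns of $\Sigma^0_r$-presented sequences are exactly the $h$-closed $\Pi^0_r$-generated collections.
\end{Theorem}

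\begin{proof}
Necessity follows from Lemmas \ref{vote} and \ref{upper}. For TxtBC with $r=4$, sufficiency follows from Theorem \ref{bcMain}. In every remaining case our test $G$ is $\Delta^0_r$.

Let $q_a$ be an index for the learner $Q_a$ of Lemma \ref{sharp}, and fix a learner $P_a$ for the languages $W_e$ with $G(q_a,e)$. Suppose we are given $M_k$ and $\Sigma^0_r$ sets $X_1,\ldots,X_h$. By (T1), (T2) and Lemma \ref{sharp}, there is a pair $(e,a)$ such that
$$W_e\neq\emptyset,\qquad\neg G(k,e),\qquad G(q_b,e)\text{ for all }b\neq a.$$
The least such pair is computable from $\emptyset^{(r-1)}$, uniformly in $k$. Let $\cG_i=\{W_e\}$ for $i\in X_a$, and let $\cG_i$ be empty otherwise. This sequence is uniformly $\Sigma^0_r$-presented. Every $P_b$ with $b\neq a$ learns $W_e$, while $M_k$ does not, so (B1)--(B3) hold. Apply Lemma \ref{assembly}.
\end{proof}

\section{Conclusion}

Joint TxtBC-learnability of u.c.e.\ families is subject to exactly two constraints: the majority law and $\Pi^0_4$ generation. For TxtFin, TxtEx and TxtEx$^*$ we have characterized the majority-closed patterns of u.c.e.\ sequences, and all patterns at the higher levels covered by Theorem \ref{general}.

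We have not classified the remaining u.c.e.\ patterns for these three criteria. Such patterns exist by Lemma \ref{sharp}, and voting laws alone do not describe them. For example, the proper subsets of $\{0,1,2\}$ form a $3$-closed collection, but by Theorem \ref{pairwise} it is not the pattern of a u.c.e.\ sequence. It would also be interesting to know which patterns occur when each $\cF_i$ consists of a single language.

\begin{thebibliography}{99}

\bibitem{ambainis} A. Ambainis, Probabilistic inductive inference: a survey, \emph{Theoret. Comput. Sci.} 264 (2001), 155--167. arXiv:cs/9902026.

\bibitem{afss} K. Aps\={\i}tis, R. Freivalds, R. Simanovskis and J. Smotrovs, Closedness properties in ex-identification, \emph{Theoret. Comput. Sci.} 268 (2001), 367--393.

\bibitem{barzdin} J. B\=arzdi\c{n}\v{s}, Two theorems on the limiting synthesis of functions, in \emph{Theory of Algorithms and Programs} 1, Latvian State University, 1974, 82--88 (Russian).

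\bibitem{beros} A. A. Beros, Learning theory in the arithmetic hierarchy, \emph{J. Symbolic Logic} 79 (2014), 908--927. arXiv:1302.7069.

\bibitem{beros2} A. A. Beros, K. A. Beros, D. Flores, U. Gaffar, D. J. Webb and S. Yoon, Learning theory in the arithmetic hierarchy II, \emph{Arch. Math. Logic} 60 (2021).

\bibitem{bgz} A. A. Beros, Z. Gao and S. Zilles, Classifying the arithmetical complexity of teaching models, 2016. arXiv:1610.08590.

\bibitem{bb} L. Blum and M. Blum, Toward a mathematical theory of inductive inference, \emph{Inform. Control} 28 (1975), 125--155.

\bibitem{ccjs} L. Carlucci, J. Case, S. Jain and F. Stephan, Results on memory-limited U-shaped learning, \emph{Inform. Comput.} 205 (2007), 1551--1573.

\bibitem{cl} J. Case and C. Lynes, Machine inductive inference and language identification, in \emph{Proc. ICALP 1982}, LNCS 140, 107--115.

\bibitem{djk} D. de Jongh and M. Kanazawa, Angluin's theorem for indexed families of r.e.\ sets and applications, in \emph{Proc. COLT 1996}, 193--204.

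\bibitem{freivalds} R. Freivalds, Finite identification of general recursive functions by probabilistic strategies, in \emph{Proc. Fundamentals of Computation Theory}, 1979, 138--145.

\bibitem{fulk} M. Fulk, Prudence and other conditions on formal language learning, \emph{Inform. Comput.} 85 (1990), 1--11.

\bibitem{gold} E. M. Gold, Language identification in the limit, \emph{Inform. Control} 10 (1967), 447--474.

\bibitem{js} S. Jain and A. Sharma, Computational limits on team identification of languages, \emph{Inform. Comput.} 130 (1996), 19--60.

\bibitem{lachlan} A. H. Lachlan, A note on universal sets, \emph{J. Symbolic Logic} 31 (1966), 573--574.

\bibitem{minicozzi} E. Minicozzi, Some natural properties of strong-identification in inductive inference, \emph{Theoret. Comput. Sci.} 2 (1976), 345--360.

\bibitem{ow} D. Osherson and S. Weinstein, Criteria of language learning, \emph{Inform. Control} 52 (1982), 123--138.

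\bibitem{pitt} L. Pitt, Probabilistic inductive inference, \emph{J. ACM} 36 (1989), 383--433.

\bibitem{soare} R. I. Soare, \emph{Recursively Enumerable Sets and Degrees}, Springer, 1987.

\end{thebibliography}

\end{document}
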